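# The cost of exact symmetry in Gaussian variational autoencoders and its connection to Hopf fibrations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a pattern is observed in all orientations, a variational autoencoder (VAE) can arrange its encodings in a ring, so that rotating the pattern rotates the latent space. Here we ask how much loss this symmetry costs. We consider data distributed uniformly on one orbit of a compact connected group, with a standard-Gaussian prior, Gaussian posteriors, squared-error reconstruction and an unrestricted decoder. The latent space carries an arbitrary but fixed orthogonal representation of the group or of a finite cover, and the KL weight β tends to zero. With isotropic or diagonal posteriors, an exactly equivariant encoder loses at least ½ ln(1/β) − O(1) relative to the best VAE without symmetry. Full covariances and a suitable representation reduce the cost to O(ln ln(1/β)). We determine exactly when the cost can be made bounded: the orbit must be a product of quaternionic flag manifolds and eight-dimensional spheres. On these orbits all encoded means can be set to zero, and the pose is stored in the posterior covariance. For the sphere Sᵐ under rotations, the least cost is O(1) for m = 4 and 8. It is ½ ln ln(1/β) + O(1) for every other m, including the ring.

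## 1. Introduction

A VAE is trained to reconstruct observations while keeping their encodings close to a Gaussian prior [1]. Scientific images often contain the same object in many poses, and the pose must then be placed somewhere in the latent space. Kalinin [2] analyzed this situation in terms of the orbit $G/H$, where $G$ is the transformation group and $H$ is the symmetry of the object. For planar rotations and an isotropic ring ansatz, the encodings surround a vortex-like core in which the decoder cannot resolve the orientation.

The ring has a useful property: a physical rotation acts on the latent coordinates as a linear map. The same property has been proposed as a definition of a good representation and used as a training goal [3, 4]. The VAE objective, however, does not require it. An encoder is free to cut the orbit into pieces and place them wherever the loss is lowest. This raises a question that the ring ansatz leaves open. How much must be paid to keep the symmetry, and are there orbits for which the payment stays bounded as reconstruction becomes precise?

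We give a complete answer to the second part, for every orbit of every compact connected group. For spheres we also determine the cost up to an additive constant. The answer depends on whether the posteriors must avoid the core or can pass through it.

Section 2 defines the model and reviews related work. Section 3 treats rings and spheres and gives the general bounds. Section 4 classifies the orbits of bounded cost, and Section 5 considers how such latent maps should be read. Sections 6 and 7 collect the findings. All proofs are in the Supplementary Information.

## 2. Model and definitions

### 2.1 Rings, cores and earlier work

It is well established that a Euclidean latent space can fail to match the topology of a pose variable [5–7]. Continuous canonicalization has related obstructions [8], and the mismatch can be removed by changing the latent space and its prior [9]. Dai and Wipf [10] analyzed the leading small-variance behavior of the loss on manifolds diffeomorphic to Euclidean space. These studies do not give the optimal Gaussian-VAE loss under exact equivariance, and we know of no earlier treatment of it.

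Several ingredients below have precedents. The separation of order $\sqrt{\ln R}$ between Gaussian posteriors at reconstruction coupling $R$ is the wall law of [2]. The same mechanism produces logarithmic penalties in analog coding [11], which codes without symmetry can avoid [12]. Carrying a message in a subspace is the principle of noncoherent communication [13]. Our estimation bound is a form of the van Trees inequality [14]. The special role of dimensions 1, 2, 4 and 8 for bundles over spheres is classical [15]. Abelian subgroups without fixed points obstruct equivariant maps in the theory of essential dimension [16], and subgroups of maximal rank were classified in [17]. The new results are the reduction of the VAE problem to this topology, the sharp costs for spheres and the classification.

### 2.2 Objective and symmetric encoders

Let a compact connected Lie group $G$ act orthogonally on the data space $\mathbb R^n$. The observation $X$ is uniform on an orbit $M=Ga$ of dimension $m\ge1$, and we assume that only the identity of $G$ fixes every point of $M$. Each $x\in M$ has a nondegenerate Gaussian posterior $q_x$ on $\mathbb R^d$. In the normalization of [2], the loss is

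$$\mathcal L=\frac{\mathbb E|X-f(Z)|^2}{2\tau^2}+\mathbb E\,\mathrm{KL}\big(q_X\,\|\,\mathcal N(0,I)\big),\qquad \tau^2=\beta\sigma_x^2, \tag{1}$$

where $Z\sim q_X$ and $f$ is the conditional-mean decoder. We write $\Lambda=\ln(1/\tau)$, which equals $\frac12\ln(1/\beta)$ up to a constant.

A *latent action* is an orthogonal representation $\rho$ on $\mathbb R^d$ of $G$ or of a connected finite covering group. Spin representations are therefore allowed. The encoder is *symmetric* if

$$q_{ga}=\mathcal N\big(\rho(g)\mu,\ \rho(g)\Sigma\rho(g)^{\mathsf T}\big). \tag{2}$$

For this to be well defined, the stabilizer $H$ of $a$ must preserve $\mu$ and $\Sigma$.

### 2.3 The cost of symmetry

Without the constraint (2), the least loss is $m\Lambda+O(1)$ in every latent dimension $d\ge m$, and diagonal posteriors suffice (Section S1.2). We therefore define

$$\Delta=\mathcal L-m\Lambda,\qquad \Delta_\rho(\tau)=\inf_{\mu,\Sigma}\Delta . \tag{3}$$

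Up to a bounded term, $\Delta_\rho$ is the cost of symmetry, and it is bounded below. Throughout, the orbit and $\rho$ are fixed while $\tau\to0$. The positive constants $c$ and $C$ may depend on both.

## 3. Rings, spheres and avoidance of the core

### 3.1 Isotropic and diagonal posteriors

An isotropic posterior on a ring is as narrow radially as it is tangentially, although only the tangential precision records the angle. No choice of latent action removes this waste.

**Theorem 1.** *For every orbit and latent action, a symmetric encoder whose posteriors are all diagonal satisfies $\Delta\ge\Lambda-C$.*

For a sphere the bound is attained, up to $O(1)$, by an isotropic shell in $\mathbb R^{m+1}$. For $m=1$ this shell is the ring of [2]. Its loss is $2\Lambda+O(1)$, twice the unconstrained value at leading order.

### 3.2 Full covariance

A full covariance can rotate with the pose. The posterior can then have width $\tau$ along the orbit and width of order $\Lambda^{-1/2}$ across it. This is narrow enough to keep its tail out of the core, and it costs $\frac12\ln\Lambda$ per transverse direction. For most familiar orbits, at least one such payment is unavoidable.

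**Theorem 2.**

*(a) If the latent action contains an orbit equivariantly diffeomorphic to $M$, then*

$$\Delta_\rho\le\frac{d-m}{2}\ln\Lambda+C. \tag{4}$$

*(b) Suppose that $M$ has Euler characteristic zero, or that $M$ is the sphere $S^m=SO(m+1)/SO(m)$ with $m\notin\{4,8\}$. Then every latent action satisfies*

$$\Delta_\rho\ge\tfrac12\ln\Lambda-C. \tag{5}$$

Part (a) always applies to a copy of the data space. Part (b) includes all odd-dimensional orbits, all tori and all orientation spaces $SO(3)/H$ with $H$ finite. For the spheres in (b), the choice $d=m+1$ makes the two bounds agree.

## 4. The role of the orbit

### 4.1 Posteriors that pass through the core

There is a second way to encode a pose. Set every mean to zero, and flatten the posterior onto a linear subspace that turns with the object. If a generic latent point lies on exactly one of these subspaces, the decoder can read the pose from a single sample.

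The simplest examples are the lines through the origin of a plane over the real numbers, complex numbers, quaternions or octonions. These lines have real dimension $m=1,2,4,8$ and are parametrized by $S^m$. They form the four Hopf fibrations. A sample at distance $r$ from the core determines its line with error about $\tau/r$. For a standard Gaussian on the line,

$$\mathbb E\min\left(1,\frac{\tau^2}{r^2}\right)\asymp\begin{cases}\tau,&m=1,\\ \tau^2\Lambda,&m=2,\\ \tau^2,&m=4,8.\end{cases} \tag{6}$$

In the real and complex cases, samples near the core dominate the error. In the other two cases they change it only by a constant factor, so the core need not be avoided.

### 4.2 Classification

The quaternionic construction extends to the flag manifolds

$$Sp(k)\big/\big(Sp(k_1)\times\dots\times Sp(k_r)\big),\qquad k_1+\dots+k_r=k. \tag{7}$$

These include $S^4$ and the quaternionic projective spaces and Grassmannians. Our main result is that they, together with $S^8$, account for every case of bounded cost.

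**Theorem 3.** *The following are equivalent.*

1. *For some latent action, $\liminf_{\tau\to0}\Delta_\rho<\infty$.*
2. *For some latent action, symmetric encoders with $\mu=0$ achieve $\Delta=O(1)$.*
3. *After passing to a finite cover of $G$, its action on $M$ is a product of actions of the form (7) and copies of the action of $Spin(9)$ on $S^8$.*

*For every other orbit, $\Delta_\rho\to\infty$ for every latent action.*

The proof of necessity has three stages. A low loss first forces each posterior to be a thin sheet of codimension exactly $m$. If the cost is below the level in (5) by a diverging amount, the sheets are wide enough that any appreciable double covering would confuse the decoder. Their normal bundle must then have Euler number $\pm1$, and every sheet passes through the origin. Finally, if the cost is bounded, the places where the pose is unresolved have codimension at least three within a sheet, as in (6). This forces $\pi_1(M)=\pi_2(M)=0$. The two topological conditions leave only the listed orbits.

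## 5. Consequences for interpreting latent maps

Outside the list in Theorem 3, no encoder symmetric under a given latent action is globally optimal once $\beta$ is small enough. A cut or an irregular layout can therefore be preferred by the objective, even for perfectly symmetric data and unlimited network capacity.

The strength of this preference depends on the posterior family. Diagonal posteriors pay for at least one additional precise coordinate. Full covariances reduce the payment to a double logarithm, which grows very slowly. If a linear latent action is wanted, allowing the covariance to rotate removes the leading part of its cost.

The zero-mean encoders also sharpen the warning in [2] about plots of encoded means. Such a plot would consist of a single point, although the reconstruction error tends to zero and the loss is within a constant of the optimum.

## 6. Summary

For spheres, the least cost over fixed latent actions is as follows.

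| Orbit | Isotropic or diagonal posteriors | Full covariance |
|---|---|---|
| $S^m$, $m\ne4,8$ | $\frac12\ln(1/\beta)+O(1)$ | $\frac12\ln\ln(1/\beta)+O(1)$ |
| $S^4$, $S^8$ | $\frac12\ln(1/\beta)+O(1)$ | $O(1)$ |

For a general orbit, the full-covariance cost can always be held to order $\ln\ln(1/\beta)$. It can be held bounded exactly for the products in Theorem 3.

## 7. Conclusions

The core of a latent ring has a definite price in the VAE objective. A symmetric encoder must either keep its posteriors away from unresolved regions or accept the errors made there. These errors are affordable only in the quaternionic and octonionic geometries classified above. In particular, within this model, exact equivariance under the rotations of two- or three-dimensional space always has a diverging cost.

## Supplementary Information

### S1 Notation and the unconstrained baseline

#### S1.1 Notation

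From here on, $G$ denotes the covering group on which $\rho$ is defined, and $H$ is the stabilizer of $a$ in it. We write $gy$ and $Ay$ for the actions of $g\in G$ and $A\in\mathfrak g$ on either space. Let $\mathfrak m$ be an $\mathrm{Ad}(H)$-invariant complement of $\mathfrak h$ in $\mathfrak g$, with norm $|A|=|Aa|$.

A symmetric encoder is realized by

$$X=ga,\qquad Z=gY,\qquad Y=\mu+\Sigma^{1/2}\xi,$$

where $g$ is Haar distributed and $\xi$ is an independent standard Gaussian. Let $s_1\le\dots\le s_d$ be the eigenvalues of $\Sigma^{1/2}$, with orthonormal eigenvectors $e_i$. Put $b=1+|\mu|+s_d$ and $D=\mathbb E|X-f(Z)|^2$. The formula for the Gaussian KL divergence gives

$$\mathcal L\ge\frac{D}{2\tau^2}+cb^2+\sum_i\ln_+\frac1{s_i}-C, \tag{S1}$$

where $\ln_+=\max(\ln,0)$. In lower bounds we assume $d>m$. This loses nothing, because appending invariant prior-matched coordinates does not change the loss.

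We write $\|\cdot\|_2$ for the $L^2$ norm and use two facts about polynomials of bounded degree in $\xi$. All norms on them are equivalent. Also,

$$\sup_{p\ne0}\ \mathbb P\big(|p(\xi)|\le\delta\|p\|_2\big)\to0\qquad(\delta\to0), \tag{S2}$$

because their unit sphere is compact and a nonzero polynomial vanishes on a null set.

#### S1.2 The baseline

Since $M$ is a compact $m$-dimensional submanifold, $\mathbb E\exp(-|X-y|^2/2\tau^2)\le C\tau^m$ for every $y$. The KL term in (1) is the divergence of the law of $(X,Z)$ from the product of the data law and the prior. The Gibbs variational inequality therefore gives $\mathcal L\ge m\Lambda-C$ for every encoder.

Conversely, split $M$ into finitely many Borel pieces that map bi-Lipschitzly into $\mathbb R^m$, and place their images at mutual distance at least one. The inverse of this bounded mean map is Lipschitz, so it extends to a Lipschitz decoder. Posterior width $\tau$ gives $D\le C\tau^2$ and $\mathcal L\le m\Lambda+C$. Any further coordinates are matched to the prior.

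### S2 Symmetric constructions

It suffices in each case to exhibit one decoder, since the conditional mean does at least as well.

#### S2.1 Tubes: proof of Theorem 2(a)

Put the means on the latent copy of $M$. Use width $\tau$ in its tangent directions and width $1/t$ in its normal directions, with $t^2=C'\Lambda$. Decode by nearest-point projection onto that copy, followed by the diffeomorphism to $M$.

On a fixed tubular neighborhood, the projection has bounded derivative and ignores normal displacements. For large $C'$, the normal and tangential noise are both shorter than half the tube radius, except with probability at most $\tau^2$. Hence $D\le C\tau^2$. The KL term is $m\Lambda+(d-m)\ln t+O(1)$, which proves (4). Using width $\tau$ in all directions gives the isotropic shell of Section 3.1. ∎

#### S2.2 Zero means: (3) implies (2) in Theorem 3

In each construction, $\mu=0$. The width is one on an $H$-invariant subspace $E$ of codimension $m$, and $\tau$ on $E^\perp$. The KL term is then $m\Lambda+O(1)$, and it remains to show $D\le C\tau^2$. The decoders are equivariant, so we may take $g=1$. Write $Z=Y_0+\tau W$, with $Y_0$ and $W$ independent standard Gaussians on $E$ and $E^\perp$.

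**Quaternionic flags.** Let $Sp(k)$ act on quaternionic $k\times k$ matrices by left multiplication. Let $E$ consist of the block upper triangular matrices with block sizes $k_i$. Its codimension is $4\sum_{i<j}k_ik_j=m$.

Decode $Z$ to the flag spanned by its first $k_1$ columns, its first $k_1+k_2$ columns, and so on. The matrix $Y_0$ gives the standard flag $F_0$, so $Z$ gives $(I+\tau WY_0^{-1})F_0$. The map $B\mapsto(I+B)F_0$ is smooth near zero and $M$ is bounded. The error is therefore at most $C\tau\|W\|\,\|Y_0^{-1}\|$.

Consider the inverse of a diagonal block of $Y_0$. The norm of one of its rows is the reciprocal of the distance from the corresponding column of the block to the quaternionic span of the others. The squared distance is $\chi^2_4$, and $\mathbb E[1/\chi^2_4]=1/2$. Thus the inverse of each diagonal block is square integrable. By back substitution, each block of $Y_0^{-1}$ is a finite sum of products of distinct inverse diagonal blocks and distinct off-diagonal blocks. The factors in each product are independent, so $\mathbb E\|Y_0^{-1}\|^2<\infty$.

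**The eight-sphere.** The spin representation $\mathbb R^{16}$ of $Spin(9)$ carries symmetric matrices $P_x$, linear in $x\in\mathbb R^9$, with

$$P_xP_u+P_uP_x=2\langle x,u\rangle I,\qquad gP_xg^{-1}=P_{gx}.$$

Let $E$ be the eight-dimensional $+1$ eigenspace of $P_x$ at the base point $x\in S^8$. Define $h(z)\in\mathbb R^9$ by $\langle h(z),u\rangle=\langle P_uz,z\rangle/|z|^2$. The Clifford relation gives $h=x$ on $E\setminus\{0\}$. Since $h$ is smooth and homogeneous of degree zero,

$$|h(Z)-x|\le C\tau|W|/|Y_0|.$$

Decode to a point of $S^8$ nearest to $h(Z)$, which at most doubles this error. Finally, $\mathbb E|Y_0|^{-2}=1/6$.

**Products.** Take the direct sum of the latent spaces. The KL terms add, and the embedding of the product in the data space is Lipschitz. ∎

The implication from (2) to (1) is immediate. The remaining implication is proved in Section S6.

### S3 Posterior widths

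#### S3.1 An estimation inequality

**Lemma S1.** *Let $A(\xi)$ be an $\mathfrak m$-valued polynomial of degree at most $m-1$, with $\|A\|_2=1$. Then*

$$1\le C\sqrt D\,\big(1+\|\Sigma^{-1/2}AY\|_2\big). \tag{S3}$$

*Proof.* Put $w=-\Sigma^{-1/2}AY$, a polynomial of degree at most $m$. Let $v$ be the vector field $\dot g=gA(\xi)$, $\dot\xi=w(\xi)$ on $G\times\mathbb R^d$. It leaves $Z=gY$ fixed and moves $X$ with velocity $U=gAa$, where $\|U\|_2=1$. Its divergence relative to the product of Haar and Gaussian measure is $r=\operatorname{div}w-\langle\xi,w\rangle$.

Let $f$ be smooth and compactly supported. Integrating the derivative of $\langle X-f(Z),U\rangle$ along $v$ by parts gives

$$1=-\mathbb E\langle X-f(Z),\ vU+rU\rangle .$$

Here $vU=gA^2a+g(\partial_wA)a$. Equivalence of polynomial norms gives $\|vU+rU\|_2\le C(1+\|w\|_2)$. Apply the Cauchy–Schwarz inequality and approximate the optimal decoder in $L^2$. ∎

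#### S3.2 Separation of scales

The $m-1$ equations $\langle e_i,AY\rangle=0$, $i<m$, are linear in $A\in\mathfrak m$, with coefficients affine in $\xi$. Cramer's rule, applied to a largest minor that is not identically zero, gives a nonzero polynomial solution of degree at most $m-1$. After normalization it satisfies $\|\Sigma^{-1/2}AY\|_2\le Cb/s_m$. Lemma S1 then gives $D\ge cs_m^2/b^2$, and hence

$$D/\tau^2+b^2\ge cs_m/\tau .$$

We also have $\sum_{i\le m}\ln(\tau/s_i)\ge\ln_+(\tau/s_1)-m\ln_+(s_m/\tau)$. Insert both bounds in (S1), and absorb the logarithms of $s_m/\tau$ and $b$ into the terms that grow faster. This yields

$$\Delta\ge c\left(\frac D{\tau^2}+b^2+\frac{s_m}\tau\right)+\ln_+\frac\tau{s_1}+\ln\frac b{s_{m+1}}-C. \tag{S4}$$

Every term on the right other than $-C$ is nonnegative.

#### S3.3 Proof of Theorem 1

If $g\Sigma g^{-1}$ is diagonal for every $g$, its diagonal entries are continuous functions with values in the spectrum of $\Sigma$. They are constant because $G$ is connected. Thus $\Sigma$ commutes with $G$.

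Let $V_0$ be the sum of the eigenspaces of width less than $s_{m+1}$. It is $G$-invariant and has dimension at most $m$. Let $\mu_0$ be the projection of $\mu$ onto it. The map $A\mapsto A\mu_0$ takes values in $V_0$ orthogonal to $\mu_0$, so some unit $A\in\mathfrak m$ has $A\mu_0=0$.

For this constant $A$, the vector $\Sigma^{-1/2}AY=\Sigma^{-1/2}A\mu+A\xi$ has $L^2$ norm at most $Cb/s_{m+1}$. Lemma S1 gives $D\ge cs_{m+1}^2/b^2$. With $u=s_{m+1}/\tau$, inequality (S1) becomes

$$\mathcal L\ge c(u^2/b^2+b^2)+(m+1)(\Lambda-\ln u)-C\ge(m+1)\Lambda-C.\qquad∎$$

### S4 Posterior sheets and their Euler number

Call a sequence of symmetric encoders with $\tau\to0$ *cheap* if $\Delta-\frac12\ln\Lambda\to-\infty$. Along such a sequence, (S4) gives

$$D\le\tau^{2-o(1)},\qquad b=\tau^{-o(1)},\qquad s_1,\dots,s_m=\tau^{1+o(1)},\qquad b^2/s_{m+1}^2=o(\Lambda). \tag{S5}$$

For small $\tau$ we have $s_m<s_{m+1}$, so $N=\operatorname{span}(e_1,\dots,e_m)$ is $H$-invariant. Let $P_N$ be the orthogonal projection onto $N$. Define the *sheet* $E=\mu+N^\perp$. Let $Y_0$ be the projection of $Y$ onto $E$, and let $\gamma$ be its density on $E$.

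The subspaces $gN$ form a rank-$m$ vector bundle $\mathbf N$ over $M$. Each latent point $z$ defines a section

$$\nu_z(ga)=gP_N(g^{-1}z-\mu).$$

It vanishes at $ga$ exactly when $y=g^{-1}z$ lies in $E$. Its derivative there is $-J(y)$, where

$$J(y):\mathfrak m\to N,\qquad J(y)A=P_NAy .$$

Let $j(y)$ be the least singular value of $J(y)$. It is $C$-Lipschitz. For $h\in H$ we have $J(hy)=hJ(y)\mathrm{Ad}(h)^{-1}$, so

$$j(hy)=j(y),\qquad \det J(hy)=\varepsilon(h)\det J(y),\qquad \varepsilon(h)=\det(h|_N)\det(\mathrm{Ad}\,h|_{\mathfrak m})=\pm1 .$$

If $\varepsilon\equiv1$, each transverse zero of a section has a well-defined sign. The signed count is the Euler number $e(\mathbf N)$ and does not depend on the section.

For a nonnegative $H$-invariant function $\phi$ on $E$, the area formula reads

$$\int_{\mathbb R^d}\ \sum_{\text{zeros of }\nu_z}\phi(y)\,dz=\operatorname{vol}(M)\int_E\phi(y)\,|\det J(y)|\,dy. \tag{S6}$$

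**Proposition S2.** *Put $\eta=\tau^{1/8}$. Along a cheap sequence, for all small $\tau$:*

*(i) $\|\det J(Y_0)\|_2\ge c\,(s_1/\sqrt D)^m$;*

*(ii) $D\ge c\,s_1^2\,\mathbb E\big[j(Y_0)^{-2}\,\mathbf 1\{j(Y_0)\ge\eta\}\big]$;*

*(iii) $\varepsilon\equiv1$, $e(\mathbf N)=\pm1$ and $0\in E$.*

*Proof.* **Nondegeneracy.** For $A$ as in Lemma S1,

$$\|\Sigma^{-1/2}AY\|_2\le\|J(Y)A\|_2/s_1+Cb/s_{m+1}.$$

Since $\sqrt D\,b/s_{m+1}\to0$, the lemma gives $\|J(Y)A\|_2\ge c\theta\|A\|_2$ for every polynomial $A$ of degree at most $m-1$. Here $\theta=s_1/\sqrt D\ge\tau^{o(1)}$.

By Cramer's rule, $\det J(Y)$ is therefore not identically zero. Taking for $A$ the columns of the adjugate gives $\|\det J(Y)\|_2\ge c\theta\|\operatorname{adj}J(Y)\|_2$. Pointwise, $\|\operatorname{adj}J\|\ge|\det J|^{(m-1)/m}$, so (S2) gives $\|\operatorname{adj}J(Y)\|_2\ge c\|\det J(Y)\|_2^{(m-1)/m}$. Hence $\|\det J(Y)\|_2\ge c\theta^m$.

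Replacing $Y$ by $Y_0$ changes this norm by at most $Cb^{m-1}s_m=\tau^{1+o(1)}$. This proves (i). Using (S2) and $|\det J(y)|\le j(y)(C|y|)^{m-1}$, we also obtain

$$\mathbb P\big(|\det J(Y_0)|\ge\tau^{1/20}\text{ and }j(Y_0)\ge2\eta\big)\to1. \tag{S7}$$

**Peaks of the pose distribution.** Let $p(x,z)$ be the joint density of $(X,Z)$, so that

$$D=\int\!\!\int_M|x-f(z)|^2p(x,z)\,dx\,dz .$$

Fix $z$ with $|z|\le\Lambda b$. Call a zero $x=ga$ of $\nu_z$ *good* if $j(y)\ge\eta$.

Near a good zero, use the chart $A\mapsto g\exp(A)a$ with $|A|\le\tau^{1/4}$. In this chart the section is $F(A)=P_N(\exp(-A)y-\mu)$. Its second derivatives are at most $\tau^{-o(1)}$. The derivative of $-J(y)^{-1}F$ thus differs from the identity by at most $\tau^{1/8-o(1)}$. This map is a $(1+o(1))$-bi-Lipschitz diffeomorphism, and its image contains the ball of radius $\tau^{1/4}/2$. In particular, no other zero lies within $\tau^{1/4}/2$ of $x$.

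Define the *peak* at $x$ as the part of the chart on which $|\Sigma^{-1/2}F(A)|\le1$. Its radius is at most $2s_m/\eta\le\tau^{3/4}$, so different peaks are disjoint.

The density $p$ is the product of $1/\operatorname{vol}(M)$, the Gaussian density of $F(A)$ on $N$, and $\gamma$ at the projection of $\exp(-A)y$ onto $E$. By (S5), the last factor is $(1+o(1))\gamma(y)$ throughout the peak. Changing variables to $u=\Sigma^{-1/2}F(A)$ shows that the peak has mass

$$\omega\ge c\,\gamma(y)/|\det J(y)|. \tag{S8}$$

Within the peak, the law of $u$ is comparable to the uniform law on the unit ball of $N$. The pose is a uniformly bi-Lipschitz function of $J(y)^{-1}\Sigma^{1/2}u$, so its variance is at least $cs_1^2/j(y)^2$. Whatever the value of $f(z)$, the peak contributes at least $c\,\omega s_1^2/j(y)^2$ to the inner integral for $D$.

Summing over peaks and using (S6) proves (ii) with the extra restriction $|Y_0|\le\Lambda b$. The omitted part of the expectation is at most $\eta^{-2}e^{-c\Lambda^2}$. The retained part is at least $\tau^{o(1)}$ by (S7). The restriction can therefore be dropped.

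**Orientation.** Suppose that $\varepsilon(h)=-1$ for some $h\in H$. The function $\psi=j\cdot\operatorname{sign}\det J$ is $C$-Lipschitz, and $\psi(hy)=-\psi(y)$. Thus $\psi(Y_0)$ has a symmetric law, and (S7) gives $\mathbb P(\psi\le\eta)\to1/2$.

As a function of $\xi$, $\psi$ is $Cb$-Lipschitz. The Gaussian isoperimetric inequality gives $\mathbb P(\eta<\psi\le2\eta)\ge c\eta/b$. Then (ii) implies

$$D\ge cs_1^2/(\eta b)=\tau^{15/8+o(1)},$$

contrary to (S5). Hence $\varepsilon\equiv1$.

**Single covering.** Let $B$ be the ball of radius $(1+2\sqrt d)b$ about the origin. By Chebyshev's inequality, $\mathbb P(Y_0\in B)\ge3/4$. The last relation in (S5) gives

$$\gamma=\tau^{o(1)}\quad\text{uniformly on }E\cap B. \tag{S9}$$

This is the step that uses the precise threshold $\frac12\ln\Lambda$.

For $z\in B$, let $k(z)$ count the good zeros of $\nu_z$ and let $k'(z)$ count the others. By (S7) and (S9), the part of $E\cap B$ on which both inequalities in (S7) hold has volume at least $\tau^{o(1)}$. Formula (S6) therefore gives

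$$\int_Bk\,dz\ge\tau^{1/20+o(1)},\qquad\int_Bk'\,dz\le\tau^{1/8-o(1)} .$$

By (S8) and (S9), each peak over $B$ has mass at least $\tau^{o(1)}$. The point $f(z)$ is within $\tau^{1/4}/8$ of at most one peak. If $k(z)\ge2$, it is therefore farther than this from at least $k(z)/2$ peaks. Consequently,

$$\int_Bk\,\mathbf 1\{k\ge2\}\,dz\le\tau^{-1/2-o(1)}D\le\tau^{3/2-o(1)} .$$

Comparing the three integrals, we find a $z$ with $k(z)=1$ and $k'(z)=0$. Its section has exactly one zero, which is transverse, so $e(\mathbf N)=\pm1$. Every section must then have a zero. Applied to $\nu_0$, this gives $0\in E$. ∎

### S5 Fixed points and the doubly logarithmic bound

#### S5.1 Two obstructions

**Lemma S3.** *Suppose that $H$ is connected and that a subgroup $T\subset G$ has no fixed point on $M$. If $T$ is a torus, then $e(\mathbf N)=0$. If $T$ is an elementary abelian $p$-group, then $p$ divides $e(\mathbf N)$.*

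*Proof.* Use coefficients in $\mathbb Q$ or $\mathbb F_p$, respectively. For such an action without fixed points on a compact manifold, the localization theorem [18] states that some nonzero $u\in H^*(BT)$ annihilates $H_T^*(M)$.

Both $M$ and $\mathbf N$ have invariant orientations. Integration over $M$ is $H^*(BT)$-linear, and it takes the equivariant Euler class to the scalar $e(\mathbf N)$. Hence $u\,e(\mathbf N)=0$, so this scalar vanishes in the coefficient field. ∎

The next lemma uses the known correspondence between doubly even codes and subgroups of spin groups [19].

**Lemma S4.** *If $m$ is even and $m\notin\{2,4,8\}$, then $Spin(m+1)$ has an elementary abelian $2$-subgroup with no fixed point on $S^m$.*

*Proof.* Take the index sets $\{1,2,3,4\}$, $\{1,2,5,6\}$ and $\{1,3,5,7\}$. If $m\ge10$, add $\{8,9,10,11\}$, $\{10,11,12,13\}$, and so on up to $m+1$. These sets have four elements, meet pairwise in an even number of elements, and cover all indices.

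The corresponding Clifford products of basis vectors are therefore commuting involutions. Each reverses the coordinates in its index set, so together they fix no unit vector. ∎

#### S5.2 Proof of Theorem 2(b)

If (5) fails, there is a cheap sequence. Proposition S2 then gives $\varepsilon\equiv1$ and $e(\mathbf N)=\pm1$.

**Euler characteristic zero.** By the Hopf–Samelson theorem [20], $G/H$ has nonzero Euler characteristic exactly when $H$ contains a maximal torus. In the present case a maximal torus thus has no fixed point on the finite cover $G/H_0$, where $H_0$ is the identity component of $H$. The pullback of $\mathbf N$ to this cover has Euler number $\pm[H:H_0]$, contradicting Lemma S3. This case includes the odd spheres.

**Even spheres other than $S^2$.** Pull the latent action back to $Spin(m+1)$. Lemmas S3 and S4 make $e(\mathbf N)$ even, a contradiction.

**The two-sphere.** Pull the action back to $G=SU(2)$, with $H=U(1)$. The plane $\mathfrak m$ has weight 2, and a plane of weight $k$ gives a bundle of Euler number $\pm k$. Thus $N$ has weight 1. Identify both planes with $\mathbb C$ and write

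$$J(Y_0)A=\alpha_1A+\alpha_3\bar A .$$

The jointly Gaussian pair $(\alpha_1,\alpha_3)$ has a law invariant under rotations of weights $-1$ and $3$. Its members are therefore independent, centered and circularly symmetric, although one may vanish. Moreover, $j=\big||\alpha_1|-|\alpha_3|\big|$.

Let $v$ be the larger of their variances per real component. Then $v\le Cb^2$, and part (i) of Proposition S2 gives $v\ge\tau^{o(1)}$. The modulus with the smaller variance is at most $2\sqrt v$ with probability at least $1/2$. Conditioning on it and using the Rayleigh density of the other shows that $j$ has density at least $cu/v$ at every $u\in(0,\sqrt v)$. Part (ii) gives

$$D\ge\frac{cs_1^2}{v}\ln\frac{\sqrt v}{\eta}\ge\frac{cs_1^2\Lambda}{b^2}.$$

Since $N$ is irreducible, $s_1=s_2$. With $r=s_1\sqrt\Lambda/\tau$, inequality (S1) gives

$$\Delta\ge c(r^2/b^2+b^2)-2\ln r+\ln\Lambda-C\ge\ln\Lambda-C.$$

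The sequence is therefore not cheap. ∎

### S6 Bounded cost: (1) implies (3) in Theorem 3

#### S6.1 The limiting sheet

Take a sequence with $\tau\to0$ and $\Delta$ bounded above. It is cheap. By (S4), the quantities $D/\tau^2$, $b$, $s_m/\tau$, $\tau/s_1$ and $1/s_{m+1}$ are all bounded.

Pass to a subsequence on which $N$, $\mu$ and $\Sigma$ converge, and use the same symbols for the limits. The limiting Gaussian is nondegenerate on the limiting sheet $E=N^\perp$. Nearby $H$-invariant subspaces are isomorphic as $H$-modules by orthogonal projection, so $\varepsilon\equiv1$ and $e(\mathbf N)=\pm1$ persist.

Proposition S2(i) shows that $\det J$ is not identically zero on $E$. Part (ii) and Fatou's lemma give $\mathbb E\,j(Y_0)^{-2}<\infty$.

Now $j$ is at most $C$ times the distance to the algebraic set $\{\det J=0\}\subset E$. The inverse square of the distance to a smooth submanifold of codimension one or two is not locally integrable. This algebraic set therefore has codimension at least three.

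Its complement in $E$ is connected, so $\det J$ has a single sign there. Whenever all zeros of $\nu_z$ are transverse, their number is thus $|e(\mathbf N)|=1$.

#### S6.2 The orbit is two-connected

Let $\mathcal E=\{(ga,gy):g\in G,\ y\in E\}$. This is a $d$-manifold and a vector bundle over $M$. The projection $\Pi:\mathcal E\to\mathbb R^d$ is proper. Its critical set $\Gamma$ is given by $\det J(y)=0$ and has codimension at least three.

Compact linear groups are real algebraic, so all these sets are semialgebraic. We use the standard dimension theory and stratification of such sets [21].

Put $U=\mathbb R^d\setminus\Pi(\Gamma)$. By Section S6.1, $\Pi$ maps $\Pi^{-1}(U)$ diffeomorphically onto $U$. Both $\Pi(\Gamma)$ and its preimage have codimension at least three, the latter because $\Pi$ is a local diffeomorphism off $\Gamma$. Hence $\Pi^{-1}(U)$ is dense, and $U$ meets every open ball in a nonempty connected set. It follows that

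$$\Pi^{-1}(z)=\bigcap_{r>0}\overline{\Pi^{-1}\big(U\cap B(z,r)\big)}$$

is a nested intersection of nonempty compact connected sets. Every fiber of $\Pi$ is therefore nonempty and connected.

A fiber with more than one point has dimension at least one. It lies in $\Gamma$, because a noncritical point is isolated in its fiber. Let $Q$ be the closure of the set of values with such fibers. Then $Q\subset\Pi(\Gamma)$ and

$$\dim Q\le\dim\Gamma-1\le d-4 .$$

Over $\mathbb R^d\setminus Q$, the map $\Pi$ is a proper continuous bijection and hence a homeomorphism. By general position, $\mathbb R^d\setminus Q$ has trivial $\pi_1$ and $\pi_2$.

The set $\Pi^{-1}(Q)$ has codimension at least three. Every map of $S^1$ or $S^2$ into $\mathcal E$ can therefore be moved off it and then contracted. Since $\mathcal E$ is homotopy equivalent to $M$,

$$\pi_1(M)=\pi_2(M)=0. \tag{S10}$$

#### S6.3 Identification of the orbit

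By (S10), $H$ is connected. Lemma S3 and $e(\mathbf N)=\pm1$ show that it contains a maximal torus. It then contains the center of $G$, which must be finite because it acts trivially on $M$. Thus $G$ is semisimple, and we replace it by its compact simply connected cover.

A connected subgroup of maximal rank splits along the simple factors, and each part is determined by a closed root subsystem [17]. Hence $M=\prod_iG_i/H_i$, with $H_i\ne G_i$.

Consider one factor. The group $\pi_2(G_i/H_i)=\pi_1(H_i)$ is the coroot lattice of $G_i$ modulo that of $H_i$. By (S10), the two lattices coincide.

The shortest nonzero vectors of an irreducible coroot lattice are exactly its short coroots. The lattice of $H_i$ is an orthogonal sum of irreducible coroot lattices, so each of its shortest vectors is a coroot of $H_i$. Thus $H_i$ has every short coroot of $G_i$, and so every long root. The proper closed subsystems containing all long roots are as follows.

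- In types $A$, $D$ and $E$, there are none.
- In type $C_k$, the subsystem contains every $\pm2e_i$. Containing $\pm e_i\pm e_j$ then defines an equivalence relation on the indices. This gives the flag manifolds (7).
- In type $B_k$ with $k\ge3$, and in type $G_2$, adding one pair of short roots generates all of them. This leaves $Spin(2k+1)/Spin(2k)=S^{2k}$ and $G_2/SU(3)$.
- In type $F_4$, the short roots form three orbits under the Weyl group of the long roots, and any two orbits generate the third. This leaves $F_4/Spin(8)$ and $F_4/Spin(9)$.

A subgroup of $G_i$ with no fixed point on $G_i/H_i$ has none on $M$. By Lemma S3, every elementary abelian subgroup of $G_i$ must therefore fix a point of $G_i/H_i$. Lemma S4 then excludes type $B_k$ with $k\ge3$, unless $k=4$.

For the exceptional groups we use Borel's theorem [22]. It states that a compact connected Lie group has $p$-torsion in its integral cohomology exactly when it has an elementary abelian $p$-subgroup contained in no torus. The group $G_2$ has 2-torsion, whereas $SU(3)$ has none. The group $F_4$ has 3-torsion, whereas $Spin(8)$ and $Spin(9)$ have none [22].

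In each of these cases, $G_i$ has an elementary abelian subgroup lying in no torus. This subgroup cannot be conjugate into $H_i$, so it has no fixed point on $G_i/H_i$. These factors are excluded.

Only the flag manifolds (7) and $Spin(9)/Spin(8)=S^8$ remain. ∎

### S7 Scope of the analytical results

The theorems concern global optima for a single noiseless orbit, exact equivariance and an unrestricted decoder. The latent action is arbitrary, but it does not change with $\beta$. No claim is made about training dynamics or about the size of the bounded terms.

The classification of bounded cost is complete in this setting. The coefficient of $\ln\ln(1/\beta)$ is determined for spheres. For other orbits of Euler characteristic zero, we determine the order of growth but not its coefficient. For the remaining orbits outside Theorem 3, we prove divergence and the upper bound (4).

### Supplementary references

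[18] tom Dieck T 1987 *Transformation Groups* (Berlin: de Gruyter) ch III, section 3

[19] Wood J A 1989 Spinor groups and algebraic coding theory *J. Comb. Theory A* **51** 277–313

[20] Hopf H and Samelson H 1941 Ein Satz über die Wirkungsräume geschlossener Liescher Gruppen *Comment. Math. Helv.* **13** 240–51

[21] Bochnak J, Coste M and Roy M-F 1998 *Real Algebraic Geometry* (Berlin: Springer)

[22] Borel A 1961 Sous-groupes commutatifs et torsion des groupes de Lie compacts connexes *Tôhoku Math. J.* **13** 216–40
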